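\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Csum}{C_{\rm sum}}
\newcommand{\Csym}{C_{\rm sym}}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}

\title{Capacity Loss Due to Very Strong Interference in $K$-User Discrete Memoryless Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Abhinav and Rajan \cite{AbR} found the capacity region of the $K$-user Discrete Memoryless Interference Channel (DMIC) in which every receiver has one strong and $K-2$ very strong interferers. In that regime very strong interference is free: telling each receiver the inputs of its very strong interferers does not enlarge the capacity region. In this paper, we show that outside that regime very strong interference can reduce capacity, and we find the worst-case loss in three settings. Relative to the channel in which those inputs are revealed, every 2-user DMIC keeps $3/4$ of its sum capacity, and every $K$-user DMIC keeps its capacity region scaled by $1/2$. If all cross links are strong and at most two at each receiver fail to be very strong, the channel keeps $2/3$ of its symmetric capacity. We construct channels showing that none of these three constants can be increased. The channels have large finite alphabets, and the constants $1/2$ and $2/3$ are approached as $K$ grows.
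\end{abstract}

\section{INTRODUCTION}
Carleial \cite{Car} observed that very strong interference does not reduce the capacity of the 2-user Gaussian interference channel, because each receiver can decode it first. Sato \cite{Sato} gave the corresponding condition for the 2-user discrete memoryless interference channel (DMIC), as a mutual information inequality for all product input distributions. Costa and El Gamal \cite{CoE} solved the larger class of 2-user DMICs with strong interference. Conditions that involve only some input distributions were studied in \cite{XCC,ShP}. The sum capacity found in \cite[Theorem 3]{ZhC} implies that a single very strong link costs no sum rate when the other cross link satisfies a degradedness condition.

For more than two users, regimes in which it is optimal to decode all the messages were given in \cite{Far}. Chaaban and Sezgin \cite{ChS} solved the 3-user Gaussian channel with one strong and one very strong interferer at each receiver.

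Our starting point is \cite{AbR}, which solves the $K$-user DMIC with one strong and $K-2$ very strong interferers at each receiver. The converse there hands each receiver the inputs of its very strong interferers, and the coding scheme shows that nothing is lost by doing so. The natural way to extend that result is to remove the very strong links from an arbitrary channel in the same manner, and then to study the sparser channel that remains. We show that this step can overstate the capacity by a constant factor, and we determine the worst factor. We know of no earlier example in which a link that is very strong for all product distributions causes any loss in this sense.

Let $\cC$ be the capacity region, and let $\cC^*$ be the capacity region when the very strong interferers are revealed. Sum and symmetric capacities are starred likewise. Our results are the following.
\begin{itemize}
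\item Every 2-user DMIC has $\Csum\ge\frac34\Csum^*$, and $\frac34$ is the best constant (Theorem \ref{thm:two} in Section \ref{sec:two}).
\item Every $K$-user DMIC has $\frac12\cC^*\subseteq\cC$. No larger constant works for all $K$, even if every receiver has at least $K-2$ very strong interferers (Theorem \ref{thm:half} in Section \ref{sec:K}).
\item If all cross links are strong and at most two at each receiver are not very strong, then $\Csym\ge\frac23\Csym^*$. No larger constant works for all $K$ (Theorem \ref{thm:strong} in Section \ref{sec:K}).
\item For three users, weakening just one of the six hypotheses of \cite[Theorem 1]{AbR} from very strong to strong allows $\Csym\le(\frac34+\epsilon)\Csym^*$ for any $\epsilon>0$ (Corollary \ref{cor:three} in Section \ref{sec:K}).
\end{itemize}
Section \ref{sec:model} gives the definitions, and Section \ref{sec:gadget} gives the construction that all our examples share.

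The examples use repetition of input symbols. That repetition can help in an interference channel was noticed by Nair, Xia and Yazdanpanah \cite{NXY} in their counterexample to the optimality of the Han--Kobayashi region. We also use the method of flat sources and random functions from the theory of two-source extractors \cite{ChG}.

\textit{\textbf{Notations:}} Logarithms are to base 2. For a set $A$ of users, $X_A=(X_i)_{i\in A}$, and $X_{-i}$ denotes all inputs other than $X_i$. A superscript $n$ denotes a block of length $n$. The variable $[T]_\alpha$ equals $T$ with probability $\alpha$ and is an erasure symbol otherwise, the erasure being independent of everything else.

\section{CHANNEL MODEL}
\label{sec:model}
A $K$-user DMIC has finite alphabets and a transition probability $p(y_1,\dots,y_K|x_1,\dots,x_K)$. User-$i$ maps a uniform message $W_i$ of rate $R_i$ to a codeword $X_i^n$, and Receiver-$i$ estimates $W_i$ from $Y_i^n$. The messages are independent. The capacity region $\cC$ is defined with vanishing average error probability. We write $\Csum$ for the largest sum rate in $\cC$, and $\Csym$ for the largest $R$ with $(R,\dots,R)\in\cC$.

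As in \cite{AbR}, the cross link $i\to j$ is \emph{strong} if
\begin{equation}
\label{eq:strong}
I[X_i;Y_i|X_{-i}]\le I[X_i;Y_j|X_{-i}]
\end{equation}
for all product input distributions, and \emph{very strong} if
\begin{equation}
\label{eq:vs}
I[X_i;Y_i|X_{-i}]\le I[X_i;Y_j]
\end{equation}
for all product input distributions. A very strong link is strong. Let $\cV_j$ be the set of $i\ne j$ for which $i\to j$ is very strong. The \emph{aided channel} has outputs $(Y_j,X_{\cV_j})$. Its capacity region, sum capacity and symmetric capacity are $\cC^*$, $\Csum^*$ and $\Csym^*$. Clearly $\cC\subseteq\cC^*$. The proof of \cite[Theorem 3]{AbR} shows that $\cC=\cC^*$ under the hypotheses of that theorem.

We use the standard random coding theorems \cite{GaK} and the following lemma, in which $X_{-i}$ plays the role of the second input of \cite{CoE}.

\begin{lemma}[\cite{CoE}]
\label{lem:ce}
If $i\to j$ is strong, then $I[X_i^n;Y_i^n|X_{-i}^n]\le I[X_i^n;Y_j^n|X_{-i}^n]$ for all $n$ and all independent $X_1^n,\dots,X_K^n$.
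\end{lemma}

All our achievability proofs start from the same two blocks. Let $(R_1,\dots,R_K)$ be achievable in the aided channel, and let $\delta>0$. By Fano's inequality, the codewords $X_i^n$ of a long enough code satisfy
\begin{equation}
\label{eq:F1}
I[X_j^n;Y_j^n|X_{\cV_j}^n]\ge n(R_j-\delta)\quad\text{for all } j.
\end{equation}
We call this the \emph{code block}. In the \emph{product block}, drawn independently, the symbols $\tX_{it}$ are mutually independent and $\tX_{it}$ has the distribution of $X_{it}$. Its outputs are $\tY_j^n$. Since the channel is memoryless,
\begin{equation}
\label{eq:F2}
I[\tX_i^n;\tY_i^n|\tX_{-i}^n]=\sum_{t=1}^n I[X_{it};Y_{it}|X_{-i,t}]\ge I[X_i^n;Y_i^n|X_{-i}^n]\ge n(R_i-\delta).
\end{equation}
Applying (\ref{eq:vs}) at each time gives
\begin{equation}
\label{eq:F3}
I[\tX_i^n;\tY_j^n]\ge n(R_i-\delta)\quad\text{for all } i\in\cV_j.
\end{equation}
We shall use random codes whose letters are such blocks, and then let $\delta\to0$. A message whose prescribed rate is not positive is omitted.

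\section{A CONSTRUCTION OF VERY STRONG LINKS}
\label{sec:gadget}
Fix $K\ge2$ and an integer $L\ge2$. Let $\ell$ be an integer that is sufficiently large in terms of $K$ and $L$. Put
\[
q=2^\ell,\quad M=L^2,\quad \theta=\frac{L}{L+1},\quad m=\lceil 8\ell/L\rceil,\quad \kappa=(KM+1)\ell+K+2 .
\]
Every user has the same input alphabet $\Sigma$, the set of polynomials of degree less than $M$ over $\F_q$. Thus $\log|\Sigma|=M\ell$.

At each use the channel draws a fresh state $\Theta=(\omega,g)$, which will be part of every output. The point $\omega$ is uniform on a fixed set of $M$ elements of $\F_q$. Independently, $g$ is the identity map of $\Sigma$ with probability $1/(M\ell)$, and is otherwise a uniformly random map $\Sigma\to\{0,1\}^m$. For fixed functions $\chi:\Sigma^K\to\{1,\dots,\kappa\}$ and $\phi:\Sigma\times\{1,\dots,\kappa\}\to\F_q$, define
\begin{equation}
\label{eq:signals}
V_i=X_i(\omega),\qquad S=\chi(X_1,\dots,X_K),\qquad D_i=\phi(X_i,S),\qquad Z_i=g(X_i).
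\end{equation}

The direct link of User-$i$ will carry $V_i$, and a receiver that sees $D_i$ and $Z_i$ will have User-$i$ as a very strong interferer. When all the users repeat their inputs, $V_i$ keeps delivering new information but $D_i$ stays constant. We shall arrange that new values of $D_i$ disturb some other receiver.

The signals $S$ and $Z_i$ are short. With $\Xi=(S^n,Z_1^n,\dots,Z_K^n)$, every code satisfies
\begin{equation}
\label{eq:sigma}
H(\Xi|\Theta^n)\le n\sigma,\qquad\text{where }\ \sigma=\log\kappa+K(m+1)\le 9K\ell/L .
\end{equation}

The next lemma is what allows us to verify (\ref{eq:strong}) and (\ref{eq:vs}) exactly, for every product distribution.

\begin{lemma}
\label{lem:gadget}
There are functions $\chi$ and $\phi$ such that the following hold for every $i$ and every product input distribution.
\begin{enumerate}
\item Let $T$ and $T'$ be functions of $(X_1,\dots,X_K,\omega)$ such that $D_i$ is a function of $T$. Suppose that, for each fixed value of $(X_{-i},\omega)$, $T'$ is a function of $T$ and takes at most $\kappa q$ values. Then
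\[
\theta\, I[X_i;T'|X_{-i},\omega]\le I[X_i;T,Z_i|\Theta].
\]
\item $\theta\, I[X_i;S,V_i|X_{-i},\omega]\le I[X_i;V_i,Z_i|X_{-i},\Theta]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

We fix such $\chi$ and $\phi$ from now on. The following lemma gives the rates of our aided channels.

\begin{lemma}
\label{lem:rep}
Suppose that at each channel use, every aided Receiver-$j$ can compute $\omega$ and $[V_j+U_j]_{\alpha_j}$, where $\alpha_j\ge\theta^K$ and $U_j\in\F_q$ is a function of the current inputs alone. Then
\[
\Csym^*\ge\Big(1-\frac{K+2}{L}\Big)\ell .
\]
\end{lemma}
\begin{IEEEproof}
Let each user draw a uniform polynomial and repeat it $L$ times. Among the times that are not erased at Receiver-$j$, the expected number of distinct points $\omega$ is at least $\theta^KL-\binom L2/M\ge L-K-\frac12$. The values of $X_j$ at these points are independent and uniform. They can be computed from the $L$ aided outputs and $U_j$. Since $U_j$ is the same at all $L$ times, it accounts for at most $\ell$ bits. Hence the mutual information between $X_j$ and the $L$ aided outputs is at least $(L-K-2)\ell$. Random coding over such blocks, with interference treated as noise, gives the claim.
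\end{IEEEproof}

\section{CAPACITY LOSS OF $2$-USER DMIC WITH A VERY STRONG LINK}
\label{sec:two}
In this section, we find the largest fraction of the sum capacity that two users can lose. We need an entropy inequality for polynomials evaluated at points that may depend on them. Its proof counts colliding pairs, as in Kaufman's projection theorem \cite{Kau}, and then uses the telescoping sum behind the Csisz\'ar sum identity \cite{GaK}.

\begin{lemma}
\label{lem:poly}
Let $X^n\in\Sigma^n$ and $D^n\in\F_q^n$ have any joint distribution, and let $\omega^n$ be independent of them. Put $V_t=X_t(\omega_t)$ and $U_t=X_t(D_t)$. Then
\[
H(D^n,U^n)\ge H(V^n|\omega^n)+2H(D^n|X^n)-n\ell-n\log(2M).
\]
\end{lemma}
\begin{IEEEproof}
We first show that any pair $(X,D)$ and any $f:\Sigma\to\F_q$ satisfy
\begin{equation}
\label{eq:oneletter}
H(D,X(D))\ge H(f(X))+2H(D|X)-\ell-\log(2M).
\end{equation}
Let $p$ and $p_D$ be the marginal distributions of $X$ and $D$, and let $I=I[X;D]$. The function $a(x)=P\{f(X)=f(x)\}$ satisfies $a\ge p$ and $\E[1/a(X)]\le q$. So $\E[(p(X)+1/q)/a(X)]\le2$, and Jensen's inequality gives
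\begin{equation}
\label{eq:p1}
H(f(X))\le 1+\ell-\E\log(qp(X)+1).
\end{equation}
Let $c(x,d)$ be the total probability of the polynomials $x'\ne x$ with $x'(d)=x(d)$, and let $w(x,d)=p(x)+c(x,d)$. Distinct polynomials agree in at most $M-1$ points, so $\sum_d c(x,d)\le M-1$. Apply the map $(x,d)\mapsto(d,x(d))$ to the joint distribution and to the product of the marginals. Data processing for relative entropy gives
\begin{equation}
\label{eq:p2}
H(D,X(D))\ge H(D)-\E\log w(X,D)-I .
\end{equation}
On the supports of the marginals, put
\[
\psi(x,d)=\frac{w(x,d)}{(qp(x)+1)\,p_D(d)}\le\frac{1/q+c(x,d)}{p_D(d)} .
\]
The mean of $\psi$ under the product of the marginals is at most $M$. By Jensen's inequality, $\E\log\psi(X,D)\le I+\log M$ under the joint distribution. That is,
\begin{equation}
\label{eq:p3}
-\E\log w(X,D)\ge H(D)-\E\log(qp(X)+1)-I-\log M .
\end{equation}
Combining (\ref{eq:p1})--(\ref{eq:p3}) proves (\ref{eq:oneletter}).

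Now let $\Gamma_t=H(D^t,U^t,V_{t+1}^n|\omega^n)$ and $\Pi_t=(D^{t-1},U^{t-1},V_{t+1}^n,\omega^n)$. Then
\begin{align*}
\Gamma_t-\Gamma_{t-1}&=H(D_t,U_t|\Pi_t)-H(V_t|\Pi_t)\\
&\stackrel{(a)}{\ge}2H(D_t|X_t,\Pi_t)-\ell-\log(2M)\\
&\stackrel{(b)}{\ge}2H(D_t|X^n,D^{t-1})-\ell-\log(2M),
\end{align*}
where $(a)$ is (\ref{eq:oneletter}) applied for each value of $\Pi_t$, and $(b)$ holds because $\Pi_t$ is a function of $(X^n,D^{t-1},\omega^n)$ and $\omega^n$ is independent of $(X^n,D^n)$. Summing over $t$ completes the proof.
\end{IEEEproof}

\begin{theorem}
\label{thm:two}
Every 2-user DMIC satisfies $\Csum\ge\frac34\Csum^*$. For every $\epsilon>0$ there is a 2-user DMIC with $0<\Csum\le(\frac34+\epsilon)\Csum^*$.
\end{theorem}
\begin{IEEEproof}
We begin with the example.

\textit{Converse:} Take $K=2$ in Section \ref{sec:gadget}, write $U=X_1(D_2)$, and define
\begin{equation}
\label{eq:ch2}
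Y_1=(\Theta,\ Z_2,\ D_2,\ V_1+V_2),\qquad Y_2=(\Theta,\ [V_2+U]_\theta).
\end{equation}
Part 1 of Lemma \ref{lem:gadget} applies with $i=2$, $T=(D_2,V_1+V_2)$ and $T'=V_2+U$. It says exactly that $I[X_2;Y_2|X_1]\le I[X_2;Y_1]$, so the link $2\to1$ is very strong. The aided Receiver-$1$ can therefore compute $V_1$, and Lemma \ref{lem:rep} gives $\Csum^*\ge2(1-4/L)\ell$.

Consider any sequence of reliable codes for (\ref{eq:ch2}). Put $d=\frac1nH(D_2^n|X_1^n)$ and $v=\frac1nH(V_1^n|\omega^n)$, and let $\epsilon_n\to0$ denote the terms from Fano's inequality. Since $D_2$ is a function of $(X_2,S)$,
\begin{equation}
\label{eq:seed}
I[X_1^n;D_2^n]\le I[X_1^n;D_2^n|X_2^n]\le H(D_2^n|X_2^n)\le n\log\kappa .
\end{equation}
By Fano's inequality, Lemma \ref{lem:ce} and (\ref{eq:seed}),
\begin{align}
R_1+R_2&\le\tfrac1nI[X_1^n,X_2^n;Y_1^n]+\epsilon_n\le\ell+d+\sigma+\epsilon_n,\label{eq:t1}\\
R_1&\le\tfrac1nI[X_1^n;Y_1^n|X_2^n]+\epsilon_n\le v+\sigma+\epsilon_n.\label{eq:t2}
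\end{align}
At Receiver-$2$,
\begin{align}
n(R_2-\epsilon_n)&\stackrel{(a)}{\le}n\ell-H(U^n|X_2^n)\nonumber\\
&\stackrel{(b)}{\le}n\ell-H(D_2^n,U^n)+I[X_2^n;D_2^n,U^n]+n\sigma\nonumber\\
&\stackrel{(c)}{\le}n\ell-H(D_2^n,U^n)+nd+n\sigma\nonumber\\
&\stackrel{(d)}{\le}n\big(2\ell-v-d+\sigma+\log(2M)\big),\label{eq:t3}
\end{align}
where $(a)$ is Fano's inequality with the erasures removed, $(b)$ uses (\ref{eq:seed}), $(c)$ uses $I[X_2^n;D_2^n,U^n]\le I[X_2^n;D_2^n,X_1^n]=nd$, and $(d)$ is Lemma \ref{lem:poly}. Adding (\ref{eq:t1}), (\ref{eq:t2}) and $1/n$ times (\ref{eq:t3}) eliminates $d$ and $v$, and gives
\[
2\Csum\le3\ell+3\sigma+\log(2M).
\]
By (\ref{eq:sigma}), it suffices to take $L$ large and then $\ell$ large.

\textit{Achievability:} Let $(R_1,R_2)$ be achievable in the aided version of an arbitrary 2-user DMIC. If neither link is very strong, then $\cC=\cC^*$ by definition. If both are, successive decoding on product blocks achieves $(R_1,R_2)$, by (\ref{eq:F2}) and (\ref{eq:F3}). So assume that $\cV_1=\{2\}$ and $\cV_2=\emptyset$, and put $\mu=\min\{R_1,R_2\}$.

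Take as one letter a code block followed by a product block. User-$1$ sends two independent messages, one on the code blocks and one on the product blocks, each at just under $n(R_1-\delta)$ bits per letter. User-$2$ sends a single message on both, at just under $n(2R_2-\mu-2\delta)$ bits per letter.

By Lemma \ref{lem:ce} and (\ref{eq:F2}),
\[
I[X_2^n;Y_1^n]\ge I[X_2^n;Y_1^n|X_1^n]-H(X_1^n)\ge n(R_2-R_1-\delta).
\]
The left side is also nonnegative, so it is at least $n(R_2-\mu-\delta)$. Together with (\ref{eq:F3}), this lets Receiver-$1$ decode User-$2$ while treating User-$1$ as noise. It then decodes its own two messages, by (\ref{eq:F1}) and (\ref{eq:F2}).

If $\mu=R_2$, Receiver-$2$ decodes from the code blocks alone, by (\ref{eq:F1}). If $\mu=R_1$, it looks for the unique message of User-$2$ whose codeword is jointly typical with its output and with some product-block codeword of User-$1$. This succeeds because the two rates involved add up to less than
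\[
2n(R_2-\delta)\le I[X_2^n;Y_2^n]+I[\tX_2^n;\tY_2^n|\tX_1^n].
\]
Hence $(R_1,R_2-\mu/2)\in\cC$. Finally, $\mu/2\le(R_1+R_2)/4$.
\end{IEEEproof}

The example shows that Lemma \ref{lem:ce} has no analogue for very strong links, even up to a constant factor. Let both users in (\ref{eq:ch2}) repeat a uniform polynomial $L$ times. Since $X_1+X_2$ is independent of $X_2$, we have $I[X_2^L;Y_1^L]\le\ell+L(m+1)\le9\ell+2L$. On the other hand, $I[X_2^L;Y_2^L|X_1^L]\ge(L-2)\ell$.

\section{EXTENSION TO $K$ USERS}
\label{sec:K}
In this section, we relax the hypothesis of \cite[Theorem 3]{AbR} in two ways. First, the one remaining interferer at each receiver is allowed to be arbitrary. Second, all links are kept strong, but up to $s$ of them at each receiver need not be very strong. One family of channels serves both purposes.

Fix $s\ge1$ and split the users into consecutive groups of size $s$, the last of which may be incomplete. Write $j=bs+r$ with $1\le r\le s$. If $b\ge1$, let $\cB_j=\{(b-1)s+1,\dots,bs\}$ be the group before that of $j$, and let $j'=bs+1-r\in\cB_j$. If $b=0$, let $\cB_j=\emptyset$ and read $D_{j'}$ as $0$. Put
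\[
P_j=\begin{cases}0,&s=1,\\ \sum_{i\in\cB_j}V_i,&s\ge2,\end{cases}
\qquad
T_j=\Big(S,\ D_{j+1},\dots,D_K,\ \sum_{i\ge j}V_i+D_{j'}\Big).
\]
The channel $\mathsf W(K,s)$ has the outputs
\begin{equation}
\label{eq:chK}
Y_j=\big(\Theta,\ (X_i)_{i<j,\,i\notin\cB_j},\ (Z_i)_{i\ne j},\ P_j,\ [T_j]_{\theta^j}\big).
\end{equation}

\begin{lemma}
\label{lem:links}
In $\mathsf W(K,s)$, every cross link $i\to j$ with $i\notin\cB_j$ is very strong. If $s\ge2$, every other cross link is strong. Moreover, $\Csym^*\ge(1-(K+2)/L)\ell$.
\end{lemma}
\begin{IEEEproof}
Given $(X_{-i},\Theta)$, only the last component of $Y_i$ depends on $X_i$, and $T_i$ and $(S,V_i)$ determine each other. Thus
\begin{equation}
\label{eq:direct}
I[X_i;Y_i|X_{-i}]=\theta^i I[X_i;S,V_i|X_{-i},\omega].
\end{equation}
If $i<j$ and $i\notin\cB_j$, then $Y_j$ contains $X_i$, so (\ref{eq:vs}) holds. If $i>j$, then $T_j$ contains $D_i$, and it determines $(S,V_i)$ once $(X_{-i},\omega)$ is fixed. Part 1 of Lemma \ref{lem:gadget} gives
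\[
I[X_i;Y_j]\ge\theta^jI[X_i;T_j,Z_i|\Theta]\ge\theta^{j+1}I[X_i;S,V_i|X_{-i},\omega],
\]
which is at least (\ref{eq:direct}) because $i\ge j+1$. If $i\in\cB_j$ and $s\ge2$, then $(Y_j,X_{-i})$ determines $(\Theta,V_i,Z_i)$, and part 2 of Lemma \ref{lem:gadget} gives (\ref{eq:strong}).

The aided Receiver-$j$ knows $X_i$ for all $i>j$. It can therefore compute $[V_j+D_{j'}]_{\theta^j}$, and Lemma \ref{lem:rep} applies.
\end{IEEEproof}

For a code of length $n$, put $d_a=\frac1nH(D_a^n|S^n)$. For $a\in\cB_j$, put $\pi_a=\frac1nI[X_a^n;P_j^n|\Theta^n]$. This number does not depend on the choice of $j$, and it is zero if $s=1$.

\begin{lemma}
\label{lem:conv}
Up to terms that vanish as $n\to\infty$, every sequence of reliable codes for $\mathsf W(K,s)$ satisfies
\begin{align}
R_i&\le\tfrac1nH(V_i^n|\Theta^n)+\sigma\le\ell+\sigma&&(1\le i\le K),\label{eq:single}\\
R_1+\dots+R_k&\le\ell+d_2+\dots+d_k+\sigma&&(2\le k\le K),\label{eq:chain}\\
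R_j+d_{j'}&\le\ell+\pi_{j'}+2\sigma&&(j>s),\label{eq:jam}\\
R_c+\sum_{a\in\cB_j\setminus\{c\}}\pi_a&\le\ell+\sigma&&(s\ge2,\ c\in\cB_j).\label{eq:mask}
\end{align}
\end{lemma}
\begin{IEEEproof}
For (\ref{eq:single}), give $X_{-i}^n$ to Receiver-$i$. Its output is then a function of $(S^n,V_i^n)$ and of variables independent of $W_i$.

For (\ref{eq:chain}), consider an observer who knows $\Theta^n$, all the erasure patterns and $W_{k+1},\dots,W_K$, and who sees
\[
\Xi,\qquad V_1^n+\dots+V_k^n,\qquad D_2^n,\dots,D_k^n .
\]
For $j\le k$, this observer can form $Y_j^n$ as soon as it knows $W_1,\dots,W_{j-1}$. In particular, it obtains $D_{j'}^n$ from $X_{j'}^n$ and $S^n$. So it can run the decoders $1,\dots,k$ in turn and recover $W_1,\dots,W_k$ reliably. Given $\Theta^n$, the entropy of what it sees is at most $n(\sigma+\ell+d_2+\dots+d_k)$. Fano's inequality gives (\ref{eq:chain}).

For (\ref{eq:jam}), write $a=j'$, let $O$ be the set of users outside $\cB_j\cup\{j\}$, and put $\Lambda=(\Theta^n,X_O^n,X_j^n,P_j^n)$. Then
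\begin{align*}
n(R_j-\epsilon_n)&\stackrel{(a)}{\le}I[X_j^n;\Xi,P_j^n,V_j^n+D_a^n|\Theta^n,X_O^n]\\
&\stackrel{(b)}{=}I[X_j^n;\Xi,V_j^n+D_a^n|\Theta^n,X_O^n,P_j^n]\\
&\le n\sigma+n\ell-H(D_a^n|S^n,\Lambda)\\
&\stackrel{(c)}{\le}n\sigma+n\ell-nd_a+I[X_a^n;\Lambda|S^n]\\
&\stackrel{(d)}{\le}n(2\sigma+\ell-d_a+\pi_a).
\end{align*}
Here $(a)$ holds because the observed and conditioning variables, with the erasure pattern, determine $Y_j^n$. Step $(b)$ holds because $X_j^n$ is independent of $(\Theta^n,X_O^n,P_j^n)$. Step $(c)$ holds because $D_a$ is a function of $(X_a,S)$. Step $(d)$ uses $I[X_a^n;\Lambda|S^n]\le I[X_a^n;\Lambda]+H(S^n)$ and $I[X_a^n;\Lambda]=n\pi_a$.

For (\ref{eq:mask}), the independence of the codewords gives
\[
n\sum_{a\in\cB_j\setminus\{c\}}\pi_a\le I[X^n_{\cB_j\setminus\{c\}};P_j^n|\Theta^n]\le n\ell-H(V_c^n|\Theta^n),
\]
and we apply (\ref{eq:single}).
\end{IEEEproof}

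\begin{theorem}
\label{thm:half}
Every $K$-user DMIC satisfies $\frac12\cC^*\subseteq\cC$. For every $K\ge3$ and $\epsilon>0$ there is a $K$-user DMIC, with at least $K-2$ very strong interferers at each receiver, such that
\[
0<\Csym\le\Big(\frac{K-1}{2K-3}+\epsilon\Big)\Csym^*
\quad\text{and}\quad
\Csum\le\Big(\frac12+\frac1K+\epsilon\Big)\Csum^* .
\]
\end{theorem}
\begin{IEEEproof}
\textit{Converse:} Take $\mathsf W(K,1)$, where $j'=j-1$ and $\pi_{j'}=0$. Adding (\ref{eq:chain}) for $k=K-1$ to (\ref{eq:jam}) for $j=3,\dots,K$ gives
\[
\sum_{i=1}^{K-1}R_i+\sum_{j=3}^KR_j\le(K-1)\ell+2K\sigma .
\]
Hence $(2K-3)\Csym\le(K-1)\ell+2K\sigma$. Adding also (\ref{eq:single}) for $i=1,2,K$ gives $2\Csum\le(K+2)\ell+(2K+3)\sigma$. Since $\Csum^*\ge K\Csym^*$, the claims follow from Lemma \ref{lem:links} and (\ref{eq:sigma}) when $L$ is large.

\textit{Achievability:} Take as one letter a code block followed by a product block. User-$i$ sends a single message on both, at just under $n(R_i-\delta)$ bits per letter. By (\ref{eq:F3}), Receiver-$j$ can decode each user in $\cV_j$ from the product blocks. It then knows what those users sent in the code blocks, and decodes its own message by (\ref{eq:F1}). A letter occupies $2n$ channel uses, so the rates $R_i/2$ are achievable.
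\end{IEEEproof}

For the second relaxation, consider all DMICs, with any number of users, in which $\Csym^*>0$, every cross link is strong, and at most $s$ cross links into each receiver are not very strong. Let $\rho_s$ be the infimum of $\Csym/\Csym^*$ over these channels. The result of \cite{AbR} gives $\rho_1=1$.

\begin{theorem}
\label{thm:strong}
For every $s\ge2$,
\[
\max\Big\{\frac12,\frac2{s+1}\Big\}\le\rho_s\le\frac{s}{2s-1}.
\]
In particular, $\rho_2=\frac23$ and $\lim_{s\to\infty}\rho_s=\frac12$.
\end{theorem}
\begin{IEEEproof}
\textit{Converse:} Take $\mathsf W(k+s,s)$ with $k$ a multiple of $s$, and let all the rates equal $R$. The map $j\mapsto j'$ is a bijection from $\{s+1,\dots,k+s\}$ to $\{1,\dots,k\}$. Summing (\ref{eq:mask}) over $c=1,\dots,k$ gives
\[
(s-1)\sum_{a=1}^k\pi_a\le k(\ell-R+\sigma).
\]
Add (\ref{eq:chain}) to the $k$ inequalities (\ref{eq:jam}), use this bound, and divide by $k$. We obtain
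\[
2R\le\ell+\frac{\ell-R}{s-1}+\frac\ell k+4\sigma,
\qquad\text{so}\qquad
\Csym\le\frac{s\,\ell}{2s-1}+\frac\ell k+4\sigma .
\]
By Lemma \ref{lem:links} and (\ref{eq:sigma}), the upper bound follows on taking $k$, then $L$, and then $\ell$ large.

\textit{Achievability:} The bound $\frac12$ is in Theorem \ref{thm:half}. For the other bound, let $(R,\dots,R)$ be achievable in the aided channel. Let $i\ne j$ with $i\notin\cV_j$, and let $O$ consist of all users other than $i$ and $j$. As in the converse of \cite{AbR}, Lemma \ref{lem:ce} and (\ref{eq:F1}) give
\begin{align}
2n(R-\delta)&\le I[X_j^n;Y_j^n|X_O^n]+I[X_i^n;Y_j^n|X_j^n,X_O^n]\nonumber\\
&\le I[\tX_i^n,\tX_j^n;\tY_j^n|\tX_O^n].\label{eq:pair}
\end{align}
Use random codes on product blocks only, with $nR'$ bits per block for every user, where $R'<2(R-\delta)/(s+1)$. Receiver-$j$ first decodes the users in $\cV_j$, by (\ref{eq:F3}). It then decodes its own message jointly with the remaining ones, without requiring the latter to be unique. This succeeds if
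\[
|A|\,nR'<I[\tX_A^n;\tY_j^n|\tX_{A^c}^n]
\]
for every set $A$ that contains $j$ and is disjoint from $\cV_j$. For $A=\{j\}$ this follows from (\ref{eq:F2}). Any other such $A$ has at most $s+1$ elements and contains some $i\ne j$. Since the inputs are independent, the right side is then at least the last term of (\ref{eq:pair}), and the condition holds.
\end{IEEEproof}

With all links strong, a loss occurs already for three users.

\begin{corollary}
\label{cor:three}
For every $\epsilon>0$ there is a 3-user DMIC in which the four cross links into Receiver-$1$ and Receiver-$2$ are very strong, the two into Receiver-$3$ are strong, and $0<\Csym\le(\frac34+\epsilon)\Csym^*$.
\end{corollary}
\begin{IEEEproof}
Take $\mathsf W(3,2)$, where $\cB_3=\{1,2\}$ and $3'=2$. Add (\ref{eq:chain}) with $k=2$, (\ref{eq:jam}) with $j=3$, and (\ref{eq:mask}) with $c=1$. This gives $2R_1+R_2+R_3\le3\ell+4\sigma$. Now apply Lemma \ref{lem:links} and (\ref{eq:sigma}) with $L$ large.
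\end{IEEEproof}

This channel satisfies five of the six hypotheses of \cite[Theorem 1]{AbR}. The remaining one asks that the link $2\to3$ be very strong, and here that link is strong.

\section{DISCUSSION}
Condition (\ref{eq:vs}) ensures that an interferer can be decoded when the codebooks are drawn symbol by symbol. Such codebooks are optimal in the regime of \cite{AbR}. Our examples show that just outside that regime, the rates of the aided channel can require codes under which the very strong interferers cannot all be decoded.

Some constants remain undetermined. For $s\ge3$, Theorem \ref{thm:strong} only places $\rho_s$ between $1/2$ and $s/(2s-1)$. We also do not know the exact worst case for a fixed $K\ge3$. Our channels have very large alphabets, and the functions $\chi$ and $\phi$ are not explicit, so a small explicit example would be of interest. We make no claim about Gaussian channels, where Carleial's condition does not imply (\ref{eq:vs}) for all input distributions \cite{XCC}.

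\appendix[Proof of Lemma \ref{lem:gadget}]
Put $\gamma=1/L^2$, $\beta=2^{-2/\gamma}$, $\lambda=2^{-2/\beta}$ and $B=2\gamma\ell$. We first choose $\chi$ and $\phi$. We then prove a version of part 1 with an additive error $B$, and finally remove that error with the help of $Z_i$.

\textit{Step 1: Choice of $\chi$ and $\phi$.} Fix $i$, a set $\cN$ of $\kappa$ values of $x_{-i}$, and a set $\cT\subseteq\F_q$ with $\kappa\le|\cT|\le\lambda q$. Call $x_i$ \emph{bad} if $\phi(x_i,\chi(x_1,\dots,x_K))\in\cT$ for at least $\gamma\kappa$ of the $x_{-i}\in\cN$. We claim that $\chi$ and $\phi$ can be chosen so that, for every such $(i,\cN,\cT)$, fewer than $|\cT|$ values are bad.

Choose all values of $\chi$ and $\phi$ independently and uniformly. For a given $x_i$, the set $\{u:\phi(x_i,u)\in\cT\}$ has at least $\beta\kappa$ elements with probability at most $2^\kappa\lambda^{\beta\kappa}=2^{-\kappa}$. If it has fewer, then $\chi$ falls in it for at least $\gamma\kappa$ of the $x_{-i}\in\cN$ with probability at most $2^\kappa\beta^{\gamma\kappa}=2^{-\kappa}$. So $x_i$ is bad with probability at most $2^{1-\kappa}$. For fixed $(i,\cN,\cT)$, these events are independent for distinct $x_i$.

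For $|\cT|=t\ge\kappa$, there are at most $q^t|\Sigma|^{(K-1)t}$ pairs $(\cN,\cT)$, and at most $|\Sigma|^t$ sets of $t$ values of $x_i$. The claim therefore fails with probability at most
\[
K\sum_{t\ge1}\big(q|\Sigma|^K2^{1-\kappa}\big)^t=K\sum_{t\ge1}2^{-(K+1)t}<1 .
\]
Fix $\chi$ and $\phi$ for which it holds.

\textit{Step 2: An inequality with additive error.} Write $X=X_i$, $N=X_{-i}$ and $D=D_i$. We show that, under the hypotheses of part 1, all independent $X$ and $N$ satisfy
\begin{equation}
\label{eq:add}
I[X;T'|N,\omega]\le I[X;T|\omega]+B .
\end{equation}
Rank the values of $X$ by decreasing probability, and let $r(x)\ge1$ be the rank of $x$. Put $J=\min\{\lceil\log r(X)\rceil,\ell\}$ and
\[
\Phi=\E J=\sum_{u=0}^{\ell-1}P\{r(X)>2^u\}.
\]
Fix the value of $(N,\omega)$. Given $J=u<\ell$, the variable $X$ takes at most $2^u$ values. Given $J=\ell$, the variable $T'$ takes at most $\kappa2^\ell$ values. So, for every value of $(N,\omega)$, the entropy of $T'$ is at most
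\begin{equation}
\label{eq:upper}
\Phi+\log\kappa+\log(\ell+1).
\end{equation}

Let $G=N$ if the value of $N$ has probability greater than $\gamma/\kappa$, and let $G=*$ otherwise. Then $H(G)\le\log(1+\kappa/\gamma)$, and so
\begin{equation}
\label{eq:G}
I[X;T|\omega]\ge I[X;T|\omega,G]-\log(1+\kappa/\gamma).
\end{equation}
We compare $I[X;T|\omega,G]$ with $I[X;T'|N,\omega]$ separately for each value of $G$. For a value other than $*$, $N$ is fixed and $T'$ is a function of $(T,\omega)$, so the first quantity is at least the second. If $P\{G=*\}<\gamma$, the event $G=*$ contributes at most $\gamma(\ell+\log\kappa)$ to the second quantity.

Suppose instead that $P\{G=*\}\ge\gamma$, and condition on $G=*$. The distribution of $X$ is unchanged. Every value of $N$ now has probability at most $1/\kappa$, so its distribution is a mixture of uniform distributions on sets of size $\kappa$. For each such set, the bad values of Step 1 have total probability at most $P\{r(X)\le|\cT|\}$. Hence
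\[
P\{D\in\cT\,|\,G=*\}\le\gamma+P\{r(X)\le|\cT|\}\qquad(\kappa\le|\cT|\le\lambda q).
\]
Let $r'$ rank the values of $D$ by decreasing conditional probability, and take for $\cT$ the $2^u$ most likely ones. For all but at most $\log(\kappa/\lambda)+1$ of the integers $u\in\{0,\dots,\ell-1\}$, we get
\[
P\{r'(D)>2^u\,|\,G=*\}\ge P\{r(X)>2^u\}-\gamma .
\]
A value of rank $r'$ has probability at most $1/r'$. Therefore
\[
H(D|G=*)\ge\E[\log r'(D)\,|\,G=*]\ge\Phi-\gamma\ell-\log(\kappa/\lambda)-2 .
\]
Given $X$, the variable $D$ takes at most $\kappa$ values. Also, $D$ is a function of $T$, and $\omega$ is independent of $(X,N)$. Thus
\[
I[X;T|\omega,G=*]\ge I[X;D|G=*]\ge\Phi-\gamma\ell-\log(\kappa^2/\lambda)-2 .
\]
Compare this with (\ref{eq:upper}) and use (\ref{eq:G}). In both cases,
\[
I[X;T'|N,\omega]-I[X;T|\omega]\le\gamma\ell+O(\log\ell),
\]
where the implied constant depends only on $K$ and $L$. This proves (\ref{eq:add}) for large $\ell$.

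\textit{Step 3: Removing the additive error.} Let $X$ have any distribution $p$ on $\Sigma$, and let $Z=g(X)$. Let $h(g,z)$ be the entropy of $X$ given the values $g$ and $z$. We show that
\begin{equation}
\label{eq:hash}
\E\min\{B,h(g,Z)\}\le\tfrac1LI[X;Z|g].
\end{equation}
Put $\tau=2^{-m/2}$. Call $x$ \emph{heavy} if $p(x)\ge\tau$ and \emph{light} otherwise. Let $\nu$ be the total probability of the light values. Let $c(x)$ be the total probability of the $x'\ne x$ with $g(x')=g(x)$. For a uniformly random $g$, we have $\E c(x)=(1-p(x))\tau^2$, and Jensen's inequality on the light values gives
\[
I[X;Z|g]=-\E\log(p(X)+c(X))\ge-\nu\log(\tau+\tau^2)\ge\nu(m/2-1).
\]
The identity map gives the information $H(X)$, which is no smaller. So, for our distribution of $g$,
\begin{equation}
\label{eq:hashlow}
I[X;Z|g]\ge\max\Big\{\nu\Big(\frac m2-1\Big),\ \frac{H(X)}{M\ell}\Big\}.
\end{equation}

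The identity map contributes nothing to the left side of (\ref{eq:hash}). For a uniformly random $g$, the fibres of $g$ that contain no heavy value contribute at most $B\nu$. The other fibres contribute at most the expected sum of $p(x)\log(1+c(x)/p(x))$ over their elements $x$. For a heavy $x$,
\[
\E\log\Big(1+\frac{c(x)}{p(x)}\Big)\le\tau(1-p(x))\log e\le\tau\log\frac1{p(x)} .
\]
There are at most $1/\tau$ heavy values, so a light $x$ shares a fibre with one of them with probability at most $\tau$. In that event its logarithm is at most $\log(1/p(x))$. The left side of (\ref{eq:hash}) is therefore at most $B\nu+\tau H(X)$. By (\ref{eq:hashlow}), this is at most
\[
\Big(\frac{B}{m/2-1}+\tau M\ell\Big)I[X;Z|g].
\]
The factor in parentheses does not depend on $p$, and it tends to $1/(2L)$ as $\ell\to\infty$. This proves (\ref{eq:hash}).

Now let $X\to A$ and $X\to A'$ be two channels whose randomness is independent of $g$. Suppose that $I[X;A']\le I[X;A]+B$ for every input distribution. Conditioning on $(g,Z)$ changes the input distribution but not the channels. So, by (\ref{eq:hash}),
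\[
I[X;A'|g,Z]-I[X;A|g,Z]\le\E\min\{B,h(g,Z)\}\le\tfrac1LI[X;A,g,Z].
\]
Adding $I[X;g,Z]$ to both terms on the left and rearranging, we obtain
\begin{equation}
\label{eq:mult}
\theta\,I[X;A']\le\theta\,I[X;A',g,Z]\le I[X;A,g,Z].
\end{equation}

For part 1, fix the distribution of $N$ and take $A=(\omega,T)$ and $A'=(N,\omega,T')$. The hypothesis of (\ref{eq:mult}) is then (\ref{eq:add}). For part 2, fix the value of $X_{-i}$ and take $A=(\omega,V_i)$ and $A'=(\omega,S,V_i)$. The hypothesis holds because $H(S)\le\log\kappa\le B$. Averaging (\ref{eq:mult}) over $X_{-i}$ completes the proof. \hfill$\blacksquare$

\end{document}
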